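# Universal Simulation with a Distribution-Free Fidelity Guarantee

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study simulation from $m$ training samples when the output law must lie within $\bar\rho$-distance $D>0$ of the source law, whatever that law is. The goal is to maximize the conditional entropy of the output given the training data. The alphabet is finite, the distortion is bounded and vanishes on the diagonal, random bits are unlimited, and the output is no longer than the training sequence.**

**For memoryless sources on arbitrarily large alphabets, we characterize the optimum at each source by a concave program in which information density is free up to a threshold $\log L$ and is charged above it. The converse and direct bounds differ by a constant number of bits per symbol, and by factors in $L$ that are polynomial in $1/D$, $\log m$ and the logarithm of the alphabet size. Provided that $m$ exceeds such a factor, the threshold for a single source is $L\approx m^2$. If one scheme must perform well on $2^K$ given sources, with $m/K$ exceeding such a factor, then $L\approx m^2/K$ is always achievable, and it is optimal for suitable families near every source. For high-dimensional product sources we obtain a single-letter formula.**

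**Finally, when the training data is one sequence and fidelity is required for all stationary ergodic sources, we find the optimal entropy rate at each of them, and one scheme that attains it at all of them.**

## I. Introduction

A universal simulator receives data from an unknown source and produces new data that should behave like that source. Simulation of a known law was studied in [5], [6]. The universal problem was introduced by Merhav and Weinberger [3] for parametric families, and was extended to Markov sources of unknown order in [4].

In [1], [2], Merhav and Weinberger allowed the output law to deviate from the source law, and asked how much entropy the output can then have given the training data. For Ornstein's $\bar\rho$-distance and a memoryless source $P$, their answer is
$$\gamma(D)=\max\{H(Y):\ X\sim P,\ \boldsymbol E\rho(X,Y)\le D\}.\tag{1}$$
Here the alphabet is fixed and the training length grows. The source is therefore learned, and (1) is what one would achieve knowing $P$. The $\bar\rho$-problem for sources with memory was left open in [1].

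In this work we ask how much can be generated when the source cannot be learned. This happens when each symbol is a large object, such as an image or a document, and when the source may have arbitrary memory. Fidelity can still be guaranteed for every source, since copying the training data achieves it. The question is how far from copying a simulator can go without losing the guarantee.

For memoryless sources, we show that a penalty must be subtracted from $H(Y)$ in (1). Roughly, a pair $(x,y)$ whose information density is below $2\log m$ costs nothing, and any other pair costs its information density minus $\log m$. This holds for every finite alphabet and every source, with the slack stated in the abstract (Section III). A scheme that must perform well on $2^K$ sources loses, in the worst case, $\log K$ from the threshold (Section IV). It follows that the simultaneous optimality sought in [1] is in general impossible on large alphabets. Section V gives a single-letter formula for product sources. Section VI solves the problem for stationary ergodic sources, with fidelity required for all of them at every block length.

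Related questions have been studied with other objectives. Raskhodnikova et al. [7] and Bi et al. [8] bound the variational distance between the source and the average output law, under privacy constraints and, in [8], under a prescribed probability of producing an unseen symbol.

Several of our tools are borrowed. That $m$ samples can test a law on about $m^2$ points is classical [9], and we use the high-confidence test of [10]. Wasserstein identity tests were studied in [11], and the birthday bound was applied to generative models in [12]. Section IV uses Poissonization and moment matching, as in [13]; its tradeoff has a counterpart in tolerant testing [14]. The direct parts use the Jensen argument for soft covering [15], a variant of the likelihood encoder [16], and Scheffé sets [17].

## II. Notation and Problem Formulation

Let $\mathcal A$ be a finite alphabet and let $a=\log|\mathcal A|\ge1$, where logarithms are to base 2. We write $t^+=\max\{t,0\}$, and $\|P-P'\|=\sum_x(P(x)-P'(x))^+$ for the variational distance. For a function $g$ and a nonnegative kernel $W$, put $Pg=\sum_xP(x)g(x)$ and $PW(y)=\sum_xP(x)W(y|x)$.

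The distortion measure $\rho:\mathcal A^2\to[0,1]$ satisfies $\rho(x,x)=0$. It need not be a metric. The $\bar\rho$-distance between two laws on $\mathcal A^n$ is the minimum of $\frac1n\sum_i\boldsymbol E\rho(\tilde X_i,Y_i)$ over their couplings. We fix $0<D\le1$.

As in [1], the key is unlimited, so a simulator is an arbitrary channel $\Psi$ from the training sequence $X^m$ to the output $Y^n$. Until Section VI, $X^m$ is drawn from a memoryless source $P$. We denote the law of $Y^n$ by $Q^n$, which need not be a product, and put
$$H_\Psi(P)=\frac1nH(Y^n|X^m).$$
The two conditions of [1], with the $\bar\rho$-distance, are as follows.

C1. For every $P$ on $\mathcal A$, $\bar\rho(P^n,Q^n)\le D$.

C2. Among all simulators satisfying C1, $\Psi$ maximizes $H_\Psi(P)$ for all $P$ at once.

A simulator that satisfies C1 is called *faithful*. We require C1 exactly, at the given $m$ and $n$. The slack in our bounds is expressed through
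$$\Lambda=\frac{a+\log m}{D}.$$

We use three standard facts. First, by Fano's inequality,
$$|H(Q)-H(Q')|\le1+a\|Q-Q'\|.\tag{2}$$
Second, for every positive function $G$, the Donsker–Varadhan inequality gives
$$I(U;V)\ge\boldsymbol E\log G(U,V)-\log\boldsymbol E_\perp G(U,V),\tag{3}$$
where $\boldsymbol E_\perp$ denotes expectation under the product of the marginals. Third, for a given simulator, $\frac1nH(Y^n|X^m)$ is the expectation of a function of $X^m$ with values in $[0,a]$. It is thus linear in the law of $X^m$, and it changes by at most $at$ when that law moves by $t$ in variational distance.

## III. Main Result

For $L\ge1$, define
$$f(r)=(r-L)^+\log\left(1+\frac{(r-L)^+}{m}\right).$$
For a source $P$ and a channel $W$ on $\mathcal A$, let $Q=PW$ and $r(x,y)=W(y|x)/Q(y)$, and put
$$J_{m,L}(P,W)=\sum_{x,y}P(x)Q(y)f(r(x,y)).$$
The sum is over pairs with $P(x)Q(y)>0$. Our results are stated in terms of
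$$\gamma_{m,L}(P,D)=\max_W\{H(PW)-J_{m,L}(P,W):\ \boldsymbol E\rho(X,Y)\le D\}.\tag{4}$$
Definition (4) makes sense for every $D\ge0$.

*Lemma 1:* The function $\gamma_{m,L}(P,D)$ takes values in $[-1,a]$. It is nondecreasing in $m$, $L$ and $D$, and concave in $D$. For $D>0$, $0\le D'\le D$ and any $P,P'$,
$$\gamma_{m,L}(P',D')\ge\gamma_{m,L}(P,D)-\frac{2a}{D}\big(D-D'+\|P-P'\|\big).\tag{5}$$

*Proof.* Monotonicity and the upper bound are immediate. The identity channel has $J_{m,L}\le\sum_xP(x)\log(1+1/P(x))\le H(P)+1$, which gives the lower bound.

The function $f$ is convex, so $q f(w/q)$ is jointly convex in $(w,q)$. Hence the objective in (4) is concave in $W$, and its maximum is concave in $D$.

Let $t=\|P-P'\|$. If $t>D'$, the right side of (5) is at most $-1$. Otherwise, take an optimal pair $(X,Y)$ for $(P,D'-t)$, and pass $X$ through a channel that turns $P$ into $P'$ and changes $X$ with probability $t$. The law of $Y$ is unchanged and the distortion grows by at most $t$. By the data processing inequality for convex $f$, $J_{m,L}$ does not grow. Thus $\gamma_{m,L}(P',D')\ge\gamma_{m,L}(P,D'-t)$. Concavity and the bound $\gamma_{m,L}(P,D)-\gamma_{m,L}(P,0)\le2a$ now give (5). ∎

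*Theorem 1 (Converse):* For all $m$ and $n$, every faithful simulator and every $P$,
$$H_\Psi(P)\le\gamma_{m,L}(P,D)+2,\qquad L=\lceil am^2\rceil .$$

*Discussion:* (i) The bound applies even to a simulator designed for this particular $P$. The loss relative to (1) comes from having to remain faithful if the source is something else.

(ii) Pairs with $r\le L$ contribute nothing to $J_{m,L}$. Pairs with $r\gg L$ contribute about $\log r-\log m$ per unit of probability. The cost therefore rises abruptly, by about $\log m$ bits, as $r$ passes the threshold.

(iii) Since $r(x,y)\le1/P(x)$, the penalty vanishes for fixed $P$ and large $m$, and (4) reduces to (1).

The proof confronts the simulator with random sources of small support. An *$L$-pool over $P$* is a random source
$$\tilde P=\sum_{k=1}^{\lfloor L\rfloor}w_k\delta_{Z_k},$$
where the $Z_k$ are i.i.d. with law $P$, and $w$ is a random probability vector independent of them. Zero weights are allowed.

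*Lemma 2:* If $\Psi$ is faithful and $\tilde P$ is an $L$-pool over $P$, then
$$\boldsymbol EH_\Psi(\tilde P)\le\gamma_{m,L}(P,D)+1.$$

*Proof.* Given $(w,Z)$, draw indices $I_1,\dots,I_m$ independently from $w$, set $X_j=Z_{I_j}$, and apply $\Psi$. Let $Y$ be a uniformly chosen coordinate of $Y^n$, and let $Q$ be its law. In this experiment,
$$\boldsymbol EH_\Psi(\tilde P)=\frac1nH(Y^n|X^m)\le H(Y|X^m)=H(Q)-I(X^m;Y).\tag{6}$$

For each value of $(w,Z)$, C1 provides a coupling of $\tilde P$ with the conditional law of $Y$ whose distortion is at most $D$. We can therefore adjoin an index $\kappa$, with conditional law $w$ given $(w,Z)$, such that $\boldsymbol E\rho(Z_\kappa,Y)\le D$. The variable $Z_\kappa$ has law $P$. Write the law of $(Z_\kappa,Y)$ as
$$P(x)W(y|x)=\pi_{\rm in}(x,y)+\pi_{\rm out}(x,y),$$
according to whether or not $\kappa$ belongs to $\mathcal I=\{I_1,\dots,I_m\}$.

Given $(w,I^m)$ with $k\notin\mathcal I$, the atom $Z_k$ has law $P$ and is independent of $Y$. Hence
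$$\pi_{\rm out}(x,y)\le\sum_k\Pr\{k\notin\mathcal I,\ Z_k=x,\ Y=y\}\le LP(x)Q(y).$$
It follows that $u(x,y)=\pi_{\rm in}(x,y)/(P(x)Q(y))$ satisfies $u\ge(r-L)^+$.

Now apply (3) with
$$G(x^m,y)=1+\frac1m\sum_{j=1}^mu(x_j,y).$$
Each $X_j$ has law $P$, so $\boldsymbol E_\perp G\le2$. We always have $G\ge1$, and when $\kappa\in\mathcal I$ we have $G(X^m,Y)\ge1+u(Z_\kappa,Y)/m$. Therefore
$$I(X^m;Y)\ge\sum_{x,y}P(x)Q(y)\,u(x,y)\log\left(1+\frac{u(x,y)}m\right)-1\ge J_{m,L}(P,W)-1.$$
Since $W$ is feasible in (4), substitution into (6) proves the lemma. ∎

*Proof of Theorem 1.* Take the pool with uniform weights. The indices $I_j$ are distinct except with probability at most $m^2/(2L)\le1/(2a)$, and when they are distinct, $X^m$ has law $P^m$. Thus $H_\Psi(P)\le\boldsymbol EH_\Psi(\tilde P)+1/2$, and Lemma 2 completes the proof. ∎

*Theorem 2 (Direct):* There is an absolute constant $C$ with the following property. Let $K\ge1$ be an integer, let $\{P_\theta\}$ be any family of at most $2^K$ sources, and let $L\ge1$. Suppose that $n\le m$ and
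$$m\ge C\Lambda^5\big(\sqrt{KL}+K\big).\tag{7}$$
Then there is a faithful simulator such that
$$H_\Psi(P)\ge\gamma_{m,L}(P,D)-7$$
for every $P$ within variational distance $K/(20\Lambda m)$ of some $P_\theta$.

*Discussion:* (i) Condition C1 holds for all sources. The family only specifies where the entropy is guaranteed.

(ii) If $m\ge2C\Lambda^5K$, we may take $L=m^2/(4C^2\Lambda^{10}K)$. For $K=1$, this matches Theorem 1 up to a power of $\Lambda$ in the threshold and 9 bits in the entropy.

(iii) Suppose that $m\ge m_0$ and that (7) holds with $L=\lceil am_0^2\rceil$. Then, at every member of the family, the scheme is within 9 bits per symbol of every faithful simulator that uses $m_0$ samples.

The scheme splits an optimal channel into a flat part and a peaked part. It applies the peaked part to actual training symbols. It replaces the flat part by fresh randomness, after a test has certified that this barely changes the output law.

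We use the following result [10, Theorem 2]. Let $q$ be a known distribution on $B$ points, and let $\eta,\delta\in(0,1/2)$. There is a test that uses
$$O\Big(\eta^{-2}\big(\sqrt{B\ln(1/\delta)}+\ln(1/\delta)\big)\Big)\tag{8}$$
i.i.d. samples from an unknown $p$, accepts with probability at least $1-\delta$ if $p=q$, and rejects with probability at least $1-\delta$ if $\|p-q\|\ge\eta$. The implied constant is absolute. The test may be taken to be deterministic, since rounding its acceptance probability at most doubles each error.

*Proof of Theorem 2.* Put $\epsilon=D/(20a)$, $D_0=D-10\epsilon$ and $s=\lfloor\epsilon m\rfloor$. Note that $1/\epsilon\le20\Lambda$.

*Step 1: The channels.* Let $W_\theta$ attain $\gamma_{m,L}(P_\theta,D_0)$, defined arbitrarily outside the support of $P_\theta$. Let $Q_\theta=P_\theta W_\theta$, and set
$$W^0_\theta(y|x)=\min\{W_\theta(y|x),LQ_\theta(y)\},\qquad W^1_\theta=W_\theta-W^0_\theta,$$
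$$t_\theta(x)=\sum_yW_\theta^0(y|x),\qquad d_\theta(x)=\sum_yW_\theta(y|x)\rho(x,y).$$
Choose a probability distribution $\tilde Q_\theta$ with $(P_\theta t_\theta)\tilde Q_\theta=P_\theta W^0_\theta$, and define the channel
$$V_\theta(y|x)=W^1_\theta(y|x)+t_\theta(x)\tilde Q_\theta(y).$$
Then $P_\theta V_\theta=Q_\theta$. For an arbitrary source $P$, put
$$e_\theta(P)=\sum_y\big(P_\theta W^0_\theta(y)-PW^0_\theta(y)\big)^+ .$$
Since $PV_\theta-PW_\theta=(Pt_\theta)\tilde Q_\theta-PW^0_\theta$, we have
$$\|PV_\theta-PW_\theta\|\le e_\theta(P)+|Pt_\theta-P_\theta t_\theta|.\tag{9}$$

*Step 2: A test for the flat part.* For each $\theta$, we construct a randomized test on $X^s$ with two properties:

(a) If $e_\theta(P)>\epsilon$, it accepts with probability at most $2\epsilon2^{-K}$.

(b) If $\|P-P_\theta\|\le\epsilon K/m$, it accepts with probability at least $1-3\epsilon$.

Let
$$B=\left\lceil3L\ln\frac{|\mathcal A|}\epsilon+\frac2{\epsilon^2}\ln\frac{2^K}\epsilon\right\rceil,\qquad\delta=\epsilon(2m)^{-K}.$$
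Draw codewords $c_1,\dots,c_B$ independently from $Q_\theta$, and put
$$U(b|x)=\frac{W^0_\theta(c_b|x)}{2B\,Q_\theta(c_b)},\qquad b=1,\dots,B.$$
If $\sum_bU(b|x)>1$ for some $x$, reject. Otherwise, assign the remaining mass to an extra symbol $0$, and pass $X_1,\dots,X_s$ independently through $U$. Accept if at least one subsequence of $s-K$ of the resulting indices passes the test (8) for $q=P_\theta U$, with $\eta=\epsilon/4$ and error $\delta$.

We have $B=O(L\Lambda+K\Lambda^3)$ and $\ln(1/\delta)=O(K\Lambda)$. Thus (8) requires $O(\Lambda^4(\sqrt{KL}+K))$ samples. By (7), this is at most $s-K$ when $C$ is large. The number of subsequences is at most $m^K$.

For (a), observe that whenever $U$ is a channel,
$$\|P_\theta U-PU\|\ge\frac1{2B}\sum_{b=1}^B\frac{\big(P_\theta W^0_\theta(c_b)-PW^0_\theta(c_b)\big)^+}{Q_\theta(c_b)}.$$
The summands are i.i.d., lie in $[0,1]$, and have mean $e_\theta(P)>\epsilon$. By Hoeffding's inequality, the right side is at least $\epsilon/4$, except with probability at most $e^{-B\epsilon^2/2}\le\epsilon2^{-K}$. When it is at least $\epsilon/4$, some subsequence passes with probability at most $m^K\delta=\epsilon2^{-K}$.

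For (b), fix $x$. The variables $W_\theta^0(c_b|x)/Q_\theta(c_b)$ lie in $[0,L]$ and have mean at most 1. By Chernoff's bound, their sum exceeds $2B$ with probability at most $e^{-B/(3L)}$. A union bound over $x$ shows that the initial rejection has probability at most $\epsilon$.

Next, couple the index sequence, symbol by symbol, with an i.i.d. sequence drawn from $P_\theta U$. By Markov's inequality, the two differ in more than $K$ places with probability at most $\epsilon$. All subsequences of length $s-K$ of the second sequence pass, except with probability at most $m^K\delta\le\epsilon$. Outside these three events the test accepts, which proves (b).

*Step 3: The simulator.* Let $\mathcal F$ consist of all the functions $t_\theta$ and $d_\theta$, and the indicators of all the sets $\{x:P_\theta(x)>P_{\theta'}(x)\}$. Let $\hat P$ be the empirical distribution of $X^s$. Select the first $\theta$ that passes the test of Step 2 and satisfies
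$$|\hat Pg-P_\theta g|\le2\epsilon\quad\text{for all }g\in\mathcal F,\tag{10}$$
and set $V=V_\theta$. If there is no such $\theta$, let $V$ be the identity channel. We call this the selection stage.

Put $m'=m-s$ and $n'=\min\{n,m'\}$. Choose $n'$ of the remaining $m'$ training symbols in random order, without replacement, and pass them independently through $V$. If $n>n'$, complete the output with $X_1,\dots,X_{n-n'}$.

*Step 4: Fidelity.* Let $P$ be arbitrary. Let $\mathcal G$ be the event that $|\hat Pg-Pg|\le\epsilon$ for all $g\in\mathcal F$, and that no $\theta$ with $e_\theta(P)>\epsilon$ passes its test. Since $|\mathcal F|\le3\cdot4^K$, Hoeffding's inequality, (7) and property (a) give
$$\Pr\{\mathcal G^c\}\le6\cdot4^Ke^{-2s\epsilon^2}+2\epsilon\le3\epsilon.$$
On $\mathcal G$, a selected $\theta$ has $Pd_\theta\le D_0+3\epsilon$, and (9) gives $\|PV_\theta-PW_\theta\|\le4\epsilon$. Thus $\bar\rho(P,PV)\le D_0+7\epsilon$ on $\mathcal G$. This also holds if nothing is selected.

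Given the selection stage, the first $n'$ outputs are i.i.d. with law $PV$. Couple them optimally, symbol by symbol, with i.i.d. variables of law $P$. These variables are independent of $X^s$, so any remaining outputs can be coupled with themselves. We obtain
$$\bar\rho(P^n,Q^n)\le D_0+7\epsilon+3\epsilon=D.$$

*Step 5: Entropy.* We first estimate $\boldsymbol EH(\hat P_jV_\theta)$, where $\hat P_j$ is the empirical distribution of $j\le m$ i.i.d. symbols $X^j$.

Suppose to begin with that these symbols have law $P_\theta$. Let $T$ be uniform on $\{1,\dots,j\}$, and let $Y$ be the output of $V_\theta$ with input $X_T$. Let $S=1$ if the part $W^1_\theta$ was used, and $S=0$ otherwise. Then
$$\Pr\{S=0,Y=y|X^j\}\le\tilde Q_\theta(y),\qquad\Pr\{S=1,Y=y|X^j\}=\frac1j\sum_iW^1_\theta(y|X_i).$$
Compare this conditional law with the fixed law that gives $(0,y)$ mass $\tilde Q_\theta(y)/2$ and $(1,y)$ mass $Q_\theta(y)/2$. This yields
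$$\begin{aligned}
I(X^j;S,Y)&\le1+\boldsymbol E\left\{1\{S=1\}\log\frac{\sum_iW^1_\theta(Y|X_i)}{jQ_\theta(Y)}\right\}\\
&\le1+\boldsymbol E\left\{1\{S=1\}\log\left(1+\frac{W^1_\theta(Y|X_T)}{jQ_\theta(Y)}\right)\right\}\\
&\le1+J_{m,L}(P_\theta,W_\theta)+\log(m/j).
\end{aligned}$$
The second line is Jensen's inequality over the symbols other than $X_T$, using $P_\theta W^1_\theta\le Q_\theta$. The third uses $W^1_\theta/Q_\theta=(r-L)^+$. Since $Y$ has law $Q_\theta$,
$$\boldsymbol EH(\hat P_jV_\theta)=H(Y|X^j)\ge\gamma_{m,L}(P_\theta,D_0)-1-\log(m/j).$$
If the symbols instead have a law $P$ with $\|P-P_\theta\|\le5\epsilon$, we couple the two samples and apply (2), and then (5). This gives
$$\boldsymbol EH(\hat P_jV_\theta)\ge\gamma_{m,L}(P,D)-\frac{30a\epsilon}D-2-5a\epsilon-\log\frac mj\ge\gamma_{m,L}(P,D)-4-\log\frac mj.\tag{11}$$

Now let $\|P-P_{\theta_0}\|\le K/(20\Lambda m)$, which is at most $\epsilon K/m\le\epsilon$. With probability at least $1-6\epsilon$, the event $\mathcal G$ occurs and $\theta_0$ passes its test. In that case $\theta_0$ also satisfies (10), so some $\theta$ is selected. Applying (10) to the set $\{P_\theta>P_{\theta_0}\}$ gives $\|P_\theta-P_{\theta_0}\|\le4\epsilon$, so (11) applies.

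Condition on $X^m$, the selection stage, and the previously chosen positions and outputs. For $i\le n'$, the law of $Y_i$ is then $\hat P_jV$, where $\hat P_j$ is the empirical distribution of the $j=m'-i+1$ unused symbols. Also,
$$\frac1{n'}\sum_{i=1}^{n'}\log\frac m{m'-i+1}\le\log m-\frac{\log m'!}{m'}\le\log\frac{em}{m'}\le2.$$
Entropies are nonnegative and $n'/n\ge1-\epsilon$, so the chain rule gives
$$H_\Psi(P)\ge(1-\epsilon)(1-6\epsilon)\big(\gamma_{m,L}(P,D)-6\big)^+\ge\gamma_{m,L}(P,D)-7.$$
This completes the proof of Theorem 2. ∎

## IV. The Cost of Universality

In Theorem 2, serving $2^K$ sources lowers the threshold from about $m^2$ to about $m^2/K$. We now show that this loss occurs near every source, for every distortion measure.

*Theorem 3 (Converse):* There is an absolute constant $C'$ with the following property. For every $P$ and every integer $1\le K\le m/\Lambda$, there is a family of at most $2^K$ sources, all within variational distance $K/m$ of $P$, such that for every $n$, every faithful simulator satisfies
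$$H_\Psi(P')\le\gamma_{m,L}(P',D)+10,\qquad L=C'\Lambda^7\,\frac{m^2}K,$$
at some member $P'$ of the family.

*Discussion:* A sample from a pool of size $L$ contains about $m^2/L$ repeated pairs. A family of $2^K$ sources is rich enough to explain about $K$ repetitions, up to logarithmic factors, by adding a few atoms to $P$. The simulator then cannot distinguish the family from a pool of size about $m^2/K$. The theorem concerns the worst family of a given size, and particular families may be easier.

*Proof.* We construct a pool and a slight random perturbation of $P$ whose training sequences have nearly the same law. Put
$$q=\lceil\log(2ma)\rceil,\qquad\lambda=\frac K{49a(a+q)q^4m}\le\frac1{14q^2}.$$
For $k=-q,\dots,q$, let
$$\lambda_k=\lambda+\frac{k^2}{2q^2}\le1,\qquad\beta_k=\binom{2q}{q+k}\Big/\binom{2q}q\le1.$$
We will use the bounds
$$\sum_{k\ne0}\lambda_k^{-1}\le7q^2,\qquad\sum_{k\ne0}\lambda_k^{-2}\le9q^4.\tag{12}$$

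Independently for each $k$, take a Poisson number of atoms, with mean $2m\lambda\beta_ke^{\lambda_k}/\lambda_k^2$. Give each atom mass $\lambda_k$ and an independent location drawn from $P$. Let $\mu_0$ be the sum of the atoms with even $k$. Let $\mu_1$ be the sum of the atoms with odd $k$, plus $\alpha P$, where
$$\alpha=2m\lambda\sum_k(-1)^k\frac{\beta_k}{\lambda_k}\ge2m(1-7q^2\lambda)\ge m.$$
Let $\tilde P_0$ and $\tilde P_1$ be the normalizations of $\mu_0$ and $\mu_1$. If $\mu_0=0$, let $\tilde P_0$ be a single atom drawn from $P$.

*The samples are nearly indistinguishable.* Consider a Poisson sample with intensity $\mu_i$. Each atom of mass $\lambda_k$ contributes a cluster of copies of its location, whose size is Poisson with mean $\lambda_k$. The component $\alpha P$ contributes a Poisson number, with mean $\alpha$, of clusters of size one.

By the marking property of Poisson variables, the numbers of clusters of sizes $j=1,2,\dots$ are independent and Poisson, with means
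$$\frac{2m\lambda}{j!}\sum_{k\equiv i\ (\mathrm{mod}\ 2)}\beta_k\lambda_k^{j-2}+\alpha\,1\{i=1,\ j=1\}.\tag{13}$$
Given these numbers, the cluster locations are i.i.d. with law $P$.

For $j=1$, the means for $i=0$ and $i=1$ agree by the choice of $\alpha$. For $2\le j\le q+1$, the quantity $\lambda_k^{j-2}$ is a polynomial in $k$ of degree less than $2q$. Its finite difference of order $2q$ vanishes, that is,
$$\sum_k(-1)^k\beta_k\lambda_k^{j-2}=0.$$
Hence these means agree too. All the remaining means, for both values of $i$, add up to at most
$$2m\lambda(2q+1)\frac2{(q+2)!}\le m2^{-q}\le\frac1a.$$
The laws of the two Poisson samples are therefore within variational distance $1/a$.

The common mean in (13) for $j=1$ is at least $2m$. By Chebyshev's inequality, each sample has fewer than $m$ points with probability at most $2/m\le2/a$. Given $\mu_i$, and given that there are at least $m$ points, a random ordered selection of $m$ of them is i.i.d. with law $\tilde P_i$. Consequently,
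$$\big\|\boldsymbol E\tilde P_0^m-\boldsymbol E\tilde P_1^m\big\|\le5/a.\tag{14}$$

*The numbers of atoms.* By (12), the expected numbers of atoms in $\mu_0$ and $\mu_1$ are at most $6m/\lambda$ and $49m\lambda q^4$, respectively. Put
$$N_0=\frac{6am}\lambda,\qquad N_1=49am\lambda q^4=\frac K{a+q}.$$
If $\mu_0$ has more than $N_0$ atoms, replace $\tilde P_0$ by a single atom drawn from $P$. If $\mu_1$ has more than $N_1$ atoms, replace $\tilde P_1$ by $P$. By Markov's inequality, (14) still holds with $7/a$ in place of $5/a$.

Now $\tilde P_0$ is an $N_0$-pool over $P$. Since $q\le3\Lambda$, we have $N_0=294a^2(a+q)q^4m^2/K\le L$ for a suitable $C'$.

Take as the family the set of possible values of $\tilde P_1$. Each atom has at most $q$ possible masses and $|\mathcal A|$ possible locations. The family therefore has at most $(q|\mathcal A|+1)^{N_1}\le2^K$ members, and each is within distance $N_1/\alpha\le K/m$ of $P$. By Lemma 2,
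$$\boldsymbol EH_\Psi(\tilde P_1)\le\boldsymbol EH_\Psi(\tilde P_0)+7\le\gamma_{m,L}(P,D)+8.$$
Some member $P'$ does no better than this average. Finally, (5) and $K\le m/\Lambda$ give $\gamma_{m,L}(P,D)\le\gamma_{m,L}(P',D)+2$. ∎

## V. A Single-Letter Formula

Now let each symbol be a vector in $\mathcal A=\mathcal B^d$, where $\mathcal B$ is fixed and $d\to\infty$. The distortion is the average over the $d$ coordinates of a fixed distortion measure on $\mathcal B$, again denoted by $\rho$. For a distribution $p$ on $\mathcal B$ and $0<R\le R'$, define
$$g_{R,R'}(D)=\max\Big\{H(Y)-\big(I(X;Y)-R\big)\,1\{I(X;Y)>R'\}\Big\},$$
where the maximum is over pairs on $\mathcal B^2$ with $X\sim p$ and $\boldsymbol E\rho(X,Y)\le D$. Let $\bar g_{R,R'}$ be the upper concave envelope of this function on $[0,1]$.

*Theorem 4:* If $\frac1d\log m\to R$ and $\frac1d\log L\to R'$, where $0<R\le R'<\infty$, then for every $p$ and every $D\in(0,1]$,
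$$\frac1d\gamma_{m,L}(p^d,D)\to\bar g_{R,R'}(D).$$

*Discussion:* Here $\Lambda=O(d)$, so the slack in Theorems 1–3 disappears in the limit. For $n\le m$, we obtain two consequences.

(i) The best value of $H_\Psi(p^d)/d$ over faithful simulators tends to $\bar g_{R,2R}(D)$. One sequence of faithful simulators attains this limit for all $p$. To see this, apply Theorem 2 to a grid of product sources in which $p$ is approximated to within $1/(20\Lambda md)$. Such a grid has $K=O(d)$.

(ii) Let $K=\lceil2^{d\xi}\rceil$ with $0<\xi<R$. Consider families of at most $2^K$ sources whose maximal variational distance from $p^d$ tends to zero. The value $\bar g_{R,2R-\xi}(D)$ can always be guaranteed on all members at once, and for the families of Theorem 3 no larger value can.

For example, let $p$ be a fair coin and $\rho$ the Hamming distortion, so that (1) equals one bit per coordinate for every $D$. Let $h_2$ be the binary entropy function, let $R<R'<1$, and define $D^*<1/2$ by $h_2(D^*)=1-R'$. For $D\le1/2$, every feasible pair has $I(X;Y)\ge1-h_2(D)$ and $H(Y|X)\le h_2(D)$, with equalities for the binary symmetric channel. Hence
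$$g_{R,R'}(D)=\begin{cases}R+h_2(D),&D<D^*,\\1,&D\ge D^*.\end{cases}$$
The envelope follows $R+h_2(D)$ for small $D$, and then follows a tangent line to the point $(D^*,1)$.

There are thus three regimes. At small distortion, it is optimal to add noise to a random training example. From $D^*$ onward, the output can have the full entropy rate. In between, the optimum is a mixture of these two behaviors.

The example also shows that C2 fails, even to first order. Take $R<1/2$ and $D<1/2$ with $h_2(D)=1-2R$. By Theorem 2 and (5), each member of a family from Theorem 3, taken alone, admits one bit per coordinate. Yet no faithful simulator exceeds $\bar g_{R,2R-\xi}(D)<1$ on all of them.

*Proof of Theorem 4.* We begin with the lower bound. Take a pair on $\mathcal B^2$ with $X\sim p$ and mutual information $I\ne R'$, and let $W$ be the $d$-fold product of its channel. Then $\frac1d\log r$ is bounded and tends to $I$ in probability. Since
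$$J_{m,L}=\boldsymbol E\left\{\left(1-\frac Lr\right)^+\log\left(1+\frac{(r-L)^+}m\right)\right\},$$
we get $J_{m,L}/d\to(I-R)1\{I>R'\}$.

If $I=R'$, mix the pair, with weight $\delta$, with the product of its marginals. This preserves $H(Y)$, makes $I<R'$, and adds at most $\delta$ to the distortion. By the concavity in Lemma 1,
$$\liminf_d\frac1d\gamma_{m,L}(p^d,D+\delta)\ge\bar g_{R,R'}(D)$$
for every $\delta>0$. Inequality (5) allows us to let $\delta\to0$.

For the upper bound, write $P=p^d$, let $\pi$ be an optimal joint law in (4), and let $\pi_1=(\pi-L\,P\times Q)^+$. For a joint type $\tau$, denote its type class by $\mathcal T_\tau$, its mutual information by $I_\tau$, and the entropy of its second marginal by $H_\tau$. There are polynomially many types, so under $\pi$,
$$H(Q)\le d\,\boldsymbol EH_\tau+O(\log d).$$
For each $y$, the set $\{x:(x,y)\in\mathcal T_\tau\}$ has $P$-probability at most $2^{-dI_\tau}$. Hence
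$$(P\times Q)(\mathcal T_\tau)\le2^{-dI_\tau},\qquad\pi_1(\mathcal T_\tau)\ge\pi(\mathcal T_\tau)-L2^{-dI_\tau}.$$
The contribution of $\mathcal T_\tau$ to $J_{m,L}$ is nonnegative. By the log-sum inequality, it is also at least
$$\pi_1(\mathcal T_\tau)\log\frac{\pi_1(\mathcal T_\tau)2^{dI_\tau}}m .$$
Summing over the types with $I_\tau>R'+\delta$, we obtain
$$\frac1d\gamma_{m,L}(P,D)\le\boldsymbol E\big\{H_\tau-(I_\tau-R)1\{I_\tau>R'+\delta\}\big\}+o(1).\tag{15}$$

Pass to a subsequence that attains the upper limit of the left side, and along which the law of $\tau$ converges weakly. The limit law is supported on joint distributions with first marginal $p$, and its mean distortion is at most $D$. The integrand in (15) is bounded and upper semicontinuous, so the upper limit is at most its expectation under the limit law.

Now let $\delta\downarrow0$, using dominated convergence. The integrand becomes at most $g_{R,R'}$ evaluated at the distortion of $\tau$. Since $\bar g_{R,R'}$ is concave and nondecreasing, Jensen's inequality bounds the expectation by $\bar g_{R,R'}(D)$. ∎

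## VI. Sources with Memory

We return to a fixed alphabet $\mathcal A$. The training sequence $X^m$ is now a single path of a stationary ergodic source $P$, whose $n$-dimensional marginal we denote by $P_n$. In this section, a simulator is *faithful* if $\bar\rho(P_n,Q^n)\le D$ for every stationary ergodic source. We let $n\to\infty$, with
$$m\ge n,\qquad\frac1n\log m\to R\in[0,\infty).\tag{16}$$
Write $h(\cdot)$ for entropy rate, and put $h(Y|X)=h(X,Y)-h(X)$. Define
$$\Gamma_P(R,D)=\sup\ \min\{h(Y),\ R+h(Y|X)\},\tag{17}$$
where the supremum is over jointly stationary and ergodic pairs of processes with $X\sim P$ and $\boldsymbol E\rho(X_0,Y_0)\le D$.

*Theorem 5 (Converse):* Under (16), every sequence of faithful simulators satisfies
$$\limsup_n\frac1nH(Y^n|X^m)\le\Gamma_P(R,D)$$
for every stationary ergodic $P$.

*Discussion:* (i) We have $h(Y)\le H(Y_0)$ and $h(Y|X)\le H(Y_0|X_0)$. For a memoryless $P$, (17) is therefore the single-letter maximum of $\min\{H(Y),R+H(Y|X)\}$. Take a binary source with parameter $p$, Hamming distortion $D<1/2-p$, and subexponential training length. The value $h_2(p+D)$ found in [1] then falls to $h_2(D)$. The threshold at $2R$ is absent, because the source might be periodic, with a period not much longer than the training sequence.

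(ii) The theorem uses C1 at each finite $n$. It makes no claim about schemes that meet the distortion constraint only in the limit, source by source.

Put $\Delta_k=H(X^k)-kh(X)$. Then $\Delta_k=o(k)$, and $\Delta_k$ equals the mutual information between a $k$-block and its infinite past. It also equals that between a $k$-block and its infinite future.

*Lemma 3:* Let $P$ be stationary and ergodic, and let $(\tilde X^k,\tilde Y^k)$ have $\tilde X^k\sim P_k$ and average distortion $D'$. There is a jointly stationary and ergodic pair $(X,Y)$, with $X\sim P$ and distortion $kD'/(k+\frac12)$, such that
$$h(Y)\ge\frac{H(\tilde Y^k)-\Delta_k}{k+\frac12},\qquad h(Y|X)\ge\frac{H(\tilde Y^k|\tilde X^k)}{k+\frac12}.$$

*Proof.* Independently of $X$, divide the time axis by a stationary renewal process whose intervals have length $k$ or $k+1$ with equal probability. On the first $k$ positions of each interval, apply the channel from $\tilde X^k$ to $\tilde Y^k$, independently across intervals. At the extra position, if there is one, copy the input.

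The renewal process is aperiodic and hence mixing. The pair is thus a factor of the product of an ergodic system and a mixing one, so it is ergodic.

Condition on the renewal process. Each complete interval contributes $H(\tilde Y^k|\tilde X^k)$ to the conditional entropy of the output given the input. Its first $k$ outputs have mutual information at most $\Delta_k$ with all earlier outputs, by data processing. It therefore contributes at least $H(\tilde Y^k)-\Delta_k$ to the output entropy. Intervals occur at rate $1/(k+\frac12)$, and the claims follow. ∎

*Proof of Theorem 5.* Let $N=mn^2$ and draw $Z^N\sim P_N$. Repeating $Z^N$ periodically, with a uniform phase, defines a stationary ergodic source. Feed the simulator from this source. Averaged over $Z^N$, the law of the training sequence is within $m/N=n^{-2}$ of $P_m$. It therefore suffices to bound $H(Y^n|X^m)$ in this experiment.

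By faithfulness, given $Z^N$, we can couple $Y^n$ with the cyclic window $\tilde X^n$ of $Z^N$ that starts at a uniform position $T$, with distortion at most $D$. Since $Y^n$ depends on $Z^N$ only through $X^m$,
$$H(Y^n|X^m)\le H(Y^n|Z^N)\le\log N+H(Y^n|Z^N,T)\le\log N+H(Y^n|\tilde X^n).$$
Also $H(Y^n|X^m)\le H(Y^n)$.

The law of $\tilde X^n$ is within $n/N\le n^{-2}$ of $P_n$. Modify $\tilde X^n$, with at most this probability, so that its law becomes exactly $P_n$. The distortion is then at most $D+n^{-2}$, and by Fano's inequality $H(Y^n|\tilde X^n)$ changes by $O(1)$.

Apply Lemma 3 with $k=n$. For $n\ge2/D$, the resulting pair has distortion at most $D$. Since $\frac1n\log N\to R$ and $\Delta_n=o(n)$, we conclude that $\frac1nH(Y^n|X^m)\le\Gamma_P(R,D)+o(1)$. ∎

The matching scheme is simple to state. Cut $X^m$ into $M=\lfloor m/n\rfloor$ consecutive blocks $X_{(1)},\dots,X_{(M)}$ of length $n$, and let $\hat P$ be their empirical distribution. Draw the output from the distribution $\hat Q$ of maximum entropy subject to $\bar\rho(\hat P,\hat Q)\le D$. Empirical block distributions at this exponential scale were analyzed by Ornstein and Weiss [18]. Here we need the entropy of their image under a channel.

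*Theorem 6 (Direct):* This scheme is faithful for all $m\ge n$. Under (16), for every stationary ergodic $P$,
$$\frac1nH(Y^n|X^m)\to\Gamma_P(R,D).$$

*Proof.* By stationarity, $\boldsymbol E\hat P=P_n$. Averaging optimal couplings of $\hat P$ and $\hat Q$ therefore proves faithfulness.

Fix a pair of processes as in (17). We may assume that its distortion is strictly less than $D$: applying Lemma 3 to its $k$-blocks achieves this, at a cost that vanishes as $k\to\infty$. Let $W$ be the channel between the $n$-blocks of this pair, let $Q=P_nW$, and let $r(x,y)=W(y|x)/Q(y)$.

By the ergodic theorem, the conditional expected distortion of $W$, given one input block, converges in $L^1$ to a constant smaller than $D$. The same holds for its average over the $M$ blocks. Hence $\hat PW$ is feasible with probability tending to one, and
$$H(Y^n|X^m)=\boldsymbol EH(\hat Q)\ge\boldsymbol EH(\hat PW)-o(n).$$

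Let $\tilde Y$ be the output of $W$ when the input is a uniformly chosen block. Then
$$\boldsymbol EH(\hat PW)=H(Q)-\boldsymbol E\log\left(\frac1M\sum_{j=1}^Mr(X_{(j)},\tilde Y)\right).\tag{18}$$
Condition on the chosen block being the $i$th. Split the average in (18) as $F_-+F_0+F_+$, according to whether $j<i$, $j=i$ or $j>i$. Its logarithm is at most
$$\log(1+F_-)+\log(1+F_0)+\log(1+F_+).$$
The mutual information between $\tilde Y$ and the earlier blocks is at most $\Delta_n$, and $\boldsymbol E_\perp(1+F_-)\le2$. By (3), $\boldsymbol E\log(1+F_-)\le\Delta_n+1$. The same bound holds for $F_+$.

By the Shannon–McMillan theorem, $\frac1n\log r(X_{(i)},\tilde Y)$ converges in $L^1$ to $h(Y)-h(Y|X)$. Its law does not depend on $i$, and $\frac1n\log M\to R$. Thus
$$\frac1n\boldsymbol E\log(1+F_0)\to\big(h(Y)-h(Y|X)-R\big)^+.$$
Substituting into (18), we find
$$\liminf_n\frac1nH(Y^n|X^m)\ge\min\{h(Y),\ R+h(Y|X)\}.$$
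Taking the supremum over pairs and applying Theorem 5 completes the proof. ∎

## References

[1] N. Merhav and M. J. Weinberger, "Universal simulation with a fidelity criterion," *Proc. ISIT 2006*, pp. 2521–2525, 2006.

[2] N. Merhav and M. J. Weinberger, "Universal simulation with fidelity criteria," *IEEE Trans. Inform. Theory*, vol. 55, no. 1, pp. 292–302, 2009.

[3] N. Merhav and M. J. Weinberger, "On universal simulation of information sources using training data," *IEEE Trans. Inform. Theory*, vol. 50, no. 1, pp. 5–20, 2004; addendum, vol. 51, no. 9, 2005.

[4] Á. Martín, N. Merhav, G. Seroussi, and M. J. Weinberger, "Twice-universal simulation of Markov sources and individual sequences," *IEEE Trans. Inform. Theory*, vol. 56, no. 9, 2010.

[5] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inform. Theory*, vol. 39, no. 3, pp. 752–772, 1993.

[6] Y. Steinberg and S. Verdú, "Simulation of random processes and rate-distortion theory," *IEEE Trans. Inform. Theory*, vol. 42, no. 1, pp. 63–86, 1996.

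[7] S. Raskhodnikova, S. Sivakumar, A. Smith, and M. Swanberg, "Differentially private sampling from distributions," *Proc. NeurIPS*, 2021.

[8] Y. Bi, H. Yang, J. Cai, Z. Li, Y. Fang, and V. D. Calhoun, "Copying up to coincidence: Sharp prices of novelty and privacy in generative sampling," arXiv:2612.11857, 2026.

[9] L. Paninski, "A coincidence-based test for uniformity given very sparsely sampled discrete data," *IEEE Trans. Inform. Theory*, vol. 54, no. 10, 2008.

[10] I. Diakonikolas, T. Gouleakis, J. Peebles, and E. Price, "Sample-optimal identity testing with high probability," *Proc. ICALP*, 2018; full version, arXiv:1708.02728.

[11] S. Deng, W. Li, and X. Wu, "Wasserstein identity testing," arXiv:1710.10457, 2017.

[12] S. Arora and Y. Zhang, "Do GANs actually learn the distribution? An empirical study," arXiv:1706.08224, 2017.

[13] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Trans. Inform. Theory*, vol. 62, no. 6, 2016.

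[14] C. L. Canonne, A. Jain, G. Kamath, and J. Li, "The price of tolerance in distribution testing," *Proc. COLT*, 2022.

[15] J. Hou and G. Kramer, "Informational divergence approximations to product distributions," *Proc. Canadian Workshop on Information Theory*, 2013.

[16] E. C. Song, P. Cuff, and H. V. Poor, "The likelihood encoder for lossy compression," *IEEE Trans. Inform. Theory*, vol. 62, no. 4, 2016.

[17] L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*, Springer, 2001.

[18] D. S. Ornstein and B. Weiss, "How sampling reveals a process," *Ann. Probab.*, vol. 18, no. 3, pp. 905–930, 1990.
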